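# Distributed secondary frequency control under ramp limits: uniform stability guarantees and a lower bound for DAPI schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasis, Monshizadeh and Lestas added a generation measurement to distributed averaging proportional-integral (DAPI) frequency control. They proved local stability of the resulting scheme, DADOC, for linear turbines. We determine what this measurement achieves when the turbines have unknown ramp limits. We consider lossless networks with quadratic costs and no capacity limits, and turbines that are chains of lag or lead-lag stages with monotone rate nonlinearities.

Under one scalar inequality per generator, each secure equilibrium has a region of attraction and an overshoot bound that depend on the network but not on the ramp limits or time constants. With ramp limits of order $\rho$, a small load step $\Delta$ is cleared in time $O(\Delta/\rho)$ plus a logarithmic term. For linearized power flows these results are global. The inequality is exact, apart from the case of equality, as a test for all networks and time constants.

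In contrast, DAPI control with any fixed gains, ramp-limited governors and linearized flows needs time $\Omega(\Delta^2/\rho^2)$ when $\Delta/\rho$ is large. If flows are sinusoidal, $\rho$ is small and two generators have different ratios of upward to downward limit, a step of order $\sqrt\rho$ drives some line angle to any prescribed bound below $\pi/2$.

## I. Introduction

**Motivation:** Distributed secondary control should restore the nominal frequency and share the demand economically, with gains chosen from local data. The DADOC scheme of [1] does this for high order linear turbines. It differs from DAPI control by one term, the gap between measured and commanded generation.

Real turbines also have ramp limits, which vary between units and may differ in the two directions. A linear stability proof covers only disturbances too small to activate these limits, so its guarantee vanishes as the limits tighten. We ask whether the guarantee of [1] can be made independent of the limits, how much damping this requires, and whether DAPI control can do the same.

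**Literature survey:** DAPI control goes back to [2], among others. First and second order turbines were treated in [4] using internal turbine states. Simpson-Porco [3] proved that DAPI control is locally stable for a very general class of stable power systems if its gain is low enough. Primal-dual schemes allow nonlinear generation that satisfies a dissipativity condition [5], and can enforce generation bounds at equilibrium [6]. Secant conditions for primary control appear in [7]. Pates and Mallada [8] show that their scale-free criterion is best possible by embedding a violating bus in an unstable network. Our necessity result has the same form.

Ramp limits have long been included in simulations of automatic generation control [9], and [10] gives a distributed dispatch algorithm whose updates respect them. The extra term in DADOC has the form of classical tracking anti-windup [11]. We know of no earlier stability region for distributed optimal frequency control with swing and turbine dynamics that is uniform in the ramp limits.

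Our Lyapunov function is of Persidskii and Krasovskii type [12], [13]. Such functions prove convergence for each fixed nonlinearity, but their level sets degenerate as the limits tighten. The uniform bound needs a further argument. One of its steps adapts the induction behind the oscillation inequality for the Skorokhod problem [14].

**Main contributions:** All results concern the lossless model of Section III.

1. Under an explicit local damping condition, DADOC has a region of attraction and an overshoot bound that are uniform over all monotone rate nonlinearities (Theorem 1). Its recovery time has the optimal order in $\Delta/\rho$. The constants depend on the network.
2. A bus that strictly violates the condition can be made unstable by a choice of time constants and one compliant neighbour (Theorem 2). In particular, the sufficient bound in [1, Lemma 3] is exact.
3. With ramp-limited governors, fixed linear schemes that integrate frequency without generation feedback, in the form (6) below, recover quadratically more slowly or fail to keep the line angles secure. With linearized flows and unequal up/down ratios, they turn a step $\Delta\gg\rho$ into a flow excursion of order at least $\Delta^2/\rho$ (Theorem 3). This class includes DAPI with any gains.

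**Paper structure:** Sections II and III give the notation and the model, and Section IV the controllers. Section V states the results, Section VI discusses them, and Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

For vectors, $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is the induced matrix norm. The all-ones vector is $\mathbf 1$, and $F'$ is the Jacobian of $F$.

A *rate function* is a locally Lipschitz, nondecreasing map $\phi:\mathbb R\to\mathbb R$ with $e\phi(e)>0$ for $e\ne0$. Its primitive $\Phi(e)=\int_0^e\phi$ satisfies $0<\Phi(e)\le e\phi(e)$ for $e\neq0$.

## III. Problem Formulation

### A. Network model

We use the network of [1]. It is a connected graph with incidence matrix $D$, generator buses $G\neq\emptyset$ and load buses $L$:

$$\dot\eta=D^T\omega,\qquad p_{ij}=B_{ij}f(\eta_{ij}), \tag{1a}$$
$$M_j\dot\omega_j=p_j^M-p_j^L-\Lambda_j\omega_j-(Dp)_j,\quad j\in G, \tag{1b}$$
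$$0=-p_j^L-\Lambda_j\omega_j-(Dp)_j,\quad j\in L. \tag{1c}$$

Here $\omega$ is the frequency deviation, $\eta\in\operatorname{Im}D^T$ the vector of line angles, $p^M$ the generation and $p^L$ the constant demand. The constants $M_j,\Lambda_j,B_{ij}$ are positive, and $\Lambda_\Sigma$ is the sum of all $\Lambda_j$. Flows are *sinusoidal* if $f=\sin$ and *linear* if $f$ is the identity. We write $\omega^G$ for the generator frequencies.

### B. Generation dynamics

Generator $j$ is a chain of $n_j\ge1$ stages with input $y_{j0}=u_j$ and output $p_j^M=y_{jn_j}$:

$$e_{jk}=y_{j,k-1}-x_{jk},\qquad \dot x_{jk}=\phi_{jk}(e_{jk}),\qquad y_{jk}=x_{jk}+\beta_{jk}e_{jk}. \tag{2}$$

The $\beta_{jk}\in[0,1)$ are known, and the $\phi_{jk}$ are unknown rate functions. The static gain is normalized to one.

If $\phi(e)=e/\tau$, the stage has transfer function $(1+\beta\tau s)/(1+\tau s)$, a pure lag when $\beta=0$. Ramp limits $\rho R^+$ and $\rho R^-$ correspond to

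$$\phi(e)=\max\{-\rho R^-,\ \min\{e/\tau,\ \rho R^+\}\}. \tag{3}$$

### C. Optimal generation regulation

Given $q_j>0$, the desired allocation solves

$$\min\sum_{j\in G}\tfrac12q_j(p_j^M)^2\quad\text{subject to}\quad \mathbf 1^Tp^M=\mathbf 1^Tp^L. \tag{4}$$

Put $a_j=1/q_j$. A feasible $p^M$ is optimal exactly when $p_j^M/a_j$ is the same for all $j$.

### D. Problem statement

We seek local conditions under which $\omega\to0$ and $p^M$ tends to the solution of (4), with a region of attraction and an overshoot bound that do not depend on the $\phi_{jk}$.

Schemes are compared on a *load step of size* $\Delta>0$: the system rests at an equilibrium, and at $t=0$ the demand at one bus increases by $\Delta$.

## IV. Distributed averaging controllers

Let $\mathcal L$ be the Laplacian of a connected, undirected, positively weighted communication graph on $G$. The first scheme is

$$\gamma_j\dot p_j^c=g_j(p_j^M-u_j)-a_j\omega_j-(\mathcal Lp^c)_j,\qquad u_j=a_jp_j^c-r_j\omega_j, \tag{5}$$

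with $\gamma_j,g_j>0$ and $r_j\ge0$. For $g_j=1$ this is DADOC, with $a_j=K_jk_{c,j}=k_{f,j}$ and $r_j=K_jk_{d,j}$ in the notation of [1]. The extra gain $g_j$ lets a bus be tuned independently of its cost.

**Remark 1.** The choice $k_f=Kk_c$ is forced by the matrix inequality of [1]. With the turbine at its steady state, the associated quadratic form equals $(Kk_c-k_f)p^c\omega-(\hat\Lambda+Kk_d)\omega^2$, which must be nonpositive for every $p^c$. The value of $k_f$ printed in the proof of [1, Lemma 3] should be replaced by $Kk_c$. The statement of that lemma is unaffected.

We compare (5) with the schemes

$$\dot\xi=-k_f^T\omega^G,\qquad \dot\chi=A_c\chi+B_c\omega^G,\qquad u=a\xi+C_c\chi+D_c\omega^G, \tag{6}$$

where $\xi$ is scalar, $k_f^T\mathbf 1>0$ and $A_c$ is Hurwitz.

This class contains centralized integral control. It also contains DAPI, which is (5) with $g_j=0$ and any positive frequency gains. To see this, take $\xi=\gamma^Tp^c/\gamma^T\mathbf 1$ and $\chi=p^c-\xi\mathbf 1$. The matrix $-\operatorname{diag}(\gamma)^{-1}\mathcal L$ is Hurwitz on the subspace $\gamma^T\chi=0$.

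### A. Equilibrium analysis

**Lemma 1.** *The equilibria of (1), (2) under (5) or (6) do not depend on the rate functions. At each of them, $\omega=0$ and $p^M$ solves (4).*

We call an equilibrium *secure* if it satisfies the following.

**Assumption 1.** Either flows are linear, or $|\eta^*|<\pi/2$.

## V. Stability analysis

### A. Controller design condition

Define

$$\nu_{jk}=\frac{1-\beta_{jk}}{1+\beta_{jk}},\qquad \nu_j=\sum_k\nu_{jk},\qquad \kappa_j=\frac{\nu_j+1}{2\nu_j},\qquad b_j=\frac{a_j}{g_j}.$$

For pure lags, $\nu_j=n_j$. The additivity of $\nu$ along a chain is the composition rule for averaged operators [15].

**Design condition 1.** At each generator bus,

$$\Lambda_j>\Lambda_j^\star:=\frac{(b_j+r_j)^2}{4\kappa_jb_j}-r_j. \tag{7}$$

Every bus can meet (7) by local tuning. Indeed, $b_j=r_j$ gives $\Lambda_j^\star=r_j(\nu_j-1)/(\nu_j+1)$, which tends to zero with $r_j$.

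### B. Main result

Let $X=(\eta,\omega^G,p^c,x)$ be the state of (1), (2), (5).

**Theorem 1.** *Let Design condition 1 hold and let $X^*$ be a secure equilibrium. There are $\delta,C>0$, independent of the rate functions, such that every solution with $|X(0)-X^*|\le\Delta\le\delta$ has the following properties.*

1. *It satisfies $|X(t)-X^*|\le C\Delta$ for all $t\ge0$, and $X(t)\to X^*$.*
2. *For each $v>0$, the set of times at which $|\dot X|\ge v$ has measure at most $C\Delta/v$.*
3. *If $|\phi_{jk}(e)|\ge\min\{|e|/\tau,\rho\}$ for all stages and all $e$, and $0<\epsilon<\Delta$, then $|X(t)-X^*|\le\epsilon$ for all*
$$t\ge C\left(\frac\Delta\rho+(1+\tau)\log\frac{2\Delta}\epsilon\right).$$

*The same conclusions hold after a load step of size $\Delta\le\delta$ applied at $X^*$, with $X^*$ replaced by the new equilibrium, which lies within $C\Delta$ of it. For linear flows one may take $\delta=\infty$.*

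By part 2, a stage spends time at most $C\Delta/\rho$ at a ramp limit $\rho$, however slow the other stages are.

The order $\Delta/\rho$ in part 3 is optimal. After a load step, each $x_{jk}$ must move by $a_j\Delta/\mathbf 1^Ta$. If its speed is at most $\rho$, no controller brings it within $\epsilon$ of its target before time $(a_j\Delta/\mathbf 1^Ta-\epsilon)/\rho$.

The main tool is a general statement about rate-limited systems.

**Lemma 2.** *Let $J\in\mathbb R^{m\times m}$ satisfy $J+J^T<0$. There are $\theta,C>0$, depending only on $J$, with the following property. Let $F$ be $C^1$ on $\{|Y|<R_0\}$, where $R_0\le\infty$, with $F(0)=0$ and $\|F'-J\|\le\theta$. Then, for arbitrary rate functions $\phi_i$, every solution of*

$$\dot Y_i=\phi_i(F_i(Y)),\qquad |Y(0)|<R_0/C,$$

*satisfies $|Y(t)|\le C|Y(0)|$ for all $t\geq0$ and tends to zero. For each $v>0$, the set $\{t:|\dot Y|\ge v\}$ has measure at most $C|Y(0)|/v$.*

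The proof shows that each large increase of $|Y|$ permanently bounds one of the $2m$ quantities $\pm F_i(Y)$. Hence only $2m$ such increases can occur.

### C. Necessity of the design condition

**Theorem 2.** *Fix the inertia, damping, coefficients $\beta_{1k}$ and gains of generator bus 1, and suppose that $\Lambda_1<\Lambda_1^\star$. There exist linear rate functions for this bus, a second generator bus, a line and a communication link such that:*

- *the second bus has a single linear lag and $g_2=1$, and satisfies (7);*
- *the linearization of the two-bus system at zero demand has an eigenvalue with positive real part.*

### D. A lower bound without generation feedback

Fix a network, a controller (6) and a secure equilibrium. Let the first stage of generator $j$, its governor, have $\beta_{j1}=0$ and rate function (3), with fixed $\tau_{j1},R_j^+,R_j^->0$. Let all later stages be linear and fixed. Only $\rho$ and the load step $\Delta$ vary.

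Call the limits *unbalanced* if $R_j^+/R_j^-$ is not the same for all generators.

**Theorem 3.** *In this setting there are $c,C>0$, independent of $\rho$ and $\Delta$, such that the following hold.*

*(a) Let flows be linear and $\Delta\ge C\rho$. At some time $t\ge c(\Delta/\rho)^2$,*

$$|\omega_j(t)|\ge\frac{\Delta}{3\Lambda_\Sigma}\quad\text{at every bus.} \tag{8}$$

*If the limits are unbalanced, some line flow moves at least $c\Delta^2/\rho$ from its initial value.*

*(b) Let flows be sinusoidal, and fix $\bar\eta\in(|\eta^*|,\pi/2)$, on which $c$ and $C$ may depend. If $C\rho\le\Delta\le c$, then either $|\eta(t)|$ reaches $\bar\eta$, or (8) holds at some time $t\geq c(\Delta/\rho)^2$. If the limits are unbalanced and $C\sqrt\rho\le\Delta\le c$, then $|\eta(t)|$ reaches $\bar\eta$.*

The level in (8) is one third of the steady deviation that the step would cause with no control at all.

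The slow recovery is the familiar behaviour of a saturated double integrator, and the flow excursion comes from the network. The wound-up integrator alternately drives all generators up and down at their limits. In each cycle, a unit with a large ratio $R_j^+/R_j^-$ gains output and a unit with a small ratio loses it. Total generation stays within $O(\Delta)$ of demand while these transfers accumulate.

## VI. Discussion

### A. Comparison with existing literature

The simulations in [1] show DADOC recovering faster than DAPI, but no separation is proved there. Table I gives one. It applies even to gains for which DAPI is locally stable by [3].

| | Scheme (5) under (7) | DAPI, any fixed gains |
|---|---|---|
| Time until $\lvert\omega\rvert$ stays below $\Delta/(4\Lambda_\Sigma)$, linear flows | $O(\Delta/\rho)$ | $\Omega(\Delta^2/\rho^2)$ |
| Largest change in a line flow, linear flows | $O(\Delta)$ | $\Omega(\Delta^2/\rho)$ |
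| Step size up to which angles stay below $\bar\eta$, sinusoidal flows | $\Omega(1)$ | $O(\sqrt\rho)$ |

*Table I. The plant of Section V-D on a fixed network. The first two rows are for large $\Delta/\rho$, and the third is for $\rho\to0$. The last two rows assume unbalanced limits.*

Theorem 3 does not cover DAPI gains that are retuned as $\Delta/\rho$ changes, or DAPI with an added anti-windup loop. The constants of Theorem 1 depend on the network, the gains, the $\beta_{jk}$ and the equilibrium. The value of $C$ given by our proof grows at least exponentially with the number of states, so it is not a practical numerical margin.

### B. Applications of main results

Take $g_j=1$, as in [1], and drop the index $j$.

*One lag.* Here $\Lambda^\star=(a-r)^2/(4a)$. With the gains $r=a$ of [1, Lemma 2], any positive damping therefore gives all the conclusions of Theorem 1.

*Two lags.* Here

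$$\Lambda^\star=\frac{a^2-ar+r^2}{3a},$$

which is the bound of [1, Lemma 3]. By Theorem 2, it cannot be lowered for any $a$ and $r$ in a test that covers all networks and time constants. By Theorem 1, arbitrary ramp limits on both stages need no additional damping.

*Any order.* Minimizing (7) over $r$ gives $r=a/\nu$ and the threshold

$$q\Lambda>\frac{\nu-1}{2\nu}.$$

For $n$ lags the right side is $(n-1)/(2n)$. The worst case in Theorem 2 then has equal time constants, as in the extremal property of the Erlang distribution [16].

*The Power System Toolbox model.* The turbine checked numerically in [1] has transfer function

$$\frac{1}{1+sT_s}\,\frac{1+sT_3}{1+sT_c}\,\frac{1+sT_4}{1+sT_5}.$$

If $0\le T_3<T_c$ and $0\le T_4<T_5$, it has the form (2) with

$$\nu=1+\frac{T_c-T_3}{T_c+T_3}+\frac{T_5-T_4}{T_5+T_4}\le3.$$

Thus $q\Lambda>1/3$ and $r=a/\nu$ suffice, whatever the ramp limits on its three states.

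## VII. Conclusion

For lossless networks and the turbine chains (2), the generation measurement in DADOC gives stability guarantees that are uniform in the ramp limits, under an exact local damping threshold. Fixed frequency-integrating schemes of the form (6) have no comparable guarantee. It remains open whether the constants can be made independent of the network size, and how to include capacity limits.

## Appendix

### Proof of Lemma 1

Since $\phi_{jk}(e)=0$ only for $e=0$, the stage equations are at rest exactly when all $e_{jk}=0$. Then $p^M=u$.

By (1a), all frequencies are equal. Summing (5) over $G$, or using $\dot\xi=0$ in (6), shows that they vanish. Then $\mathcal Lp^c=0$, or $\chi=0$, so $p_j^M/a_j$ is independent of $j$. Summing (1b) and (1c) gives the constraint in (4). ∎

### An oscillation bound

**Lemma 3.** *Suppose that all principal submatrices of $J\in\mathbb R^{m\times m}$ are invertible. There is a constant $C_J$ with the following property. Let $h\in\mathbb R^m$, $\epsilon>0$, and let $y:[0,T]\to\mathbb R^m$ be continuous. Suppose each $y_i$ is constant on every interval on which $|(h+Jy)_i|>\epsilon$. Then $|y(t)-y(0)|\le C_J\epsilon$ on $[0,T]$.*

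*Proof.* We use induction on $m$. Let $C'$ be the largest constant for a principal submatrix of size $m-1$, with $C'=0$ if $m=1$. Put $K=2+\|J\|C'$.

Let $t_1$ be the first time at which $|h+Jy|\ge K\epsilon$, or $t_1=T$ if there is none. On $[0,t_1]$ we have $|y(t)-y(0)|\le2K\|J^{-1}\|\epsilon$.

If $t_1<T$, choose $i$ with $|(h+Jy(t_1))_i|\ge K\epsilon$. Let $t_2$ be the first later time at which $|(h+Jy)_i|=\epsilon$, or $t_2=T$ if there is none. On $[t_1,t_2]$, $y_i$ is constant, and the other coordinates satisfy the hypothesis in dimension $m-1$ with a shifted $h$. Hence $|y(t)-y(t_1)|\le C'\epsilon$ there.

It follows that $|(h+Jy(t_2))_i|\ge2\epsilon$, so $t_2=T$. Take $C_J=2K\|J^{-1}\|+C'$. ∎

### Proof of Lemma 2

Choose $\mu>0$ with $v^TJv\le-2\mu|v|^2$ for all $v$, and put $\ell=\|J\|+1$. All principal submatrices of $J$ are invertible, so Lemma 3 applies. Choose $\theta>0$ with

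$$m\theta\le\mu,\qquad \big(C_J(\ell+1)+1\big)\theta<\tfrac12 .$$

On the ball $|Y|<R_0$ we then have

$$v^TF'v\le-\mu|v|^2,\qquad |F(Y)-JY|\le\theta|Y|,\qquad \frac\mu m|Y|\le|F(Y)|\le\ell|Y|. \tag{A.1}$$

The lower bound follows from $Y^TF(Y)\le-\mu|Y|^2$. Assume $Y(0)\ne0$, and consider the solution on its maximal interval of existence in the ball.

*Step 1: energy decay.* Let $V=\sum_i\Phi_i(F_i(Y))$. Then

$$\dot V=\dot Y^TF'\dot Y\le-\mu|\dot Y|^2,\qquad V\le\sum_iF_i\dot Y_i\le m\ell|Y||\dot Y|. \tag{A.2}$$

Put $A=(m\ell)^2/\mu$. If $|Y|\le R$ on $[0,T]$, then $\dot V\le-V^2/(AR^2)$ there. Integration gives

$$V(T)\le AR^2/T. \tag{A.3}$$

*Step 2: growth requires a fast coordinate.* Let $R\ge2|Y(0)|$, and suppose that $|Y|$ first reaches $R$ at time $T$. We claim that for some $i$ and some $t\le T$,

$$|F_i(Y(t))|>\theta R\quad\text{and}\quad|\dot Y_i(t)|>\theta R/T. \tag{A.4}$$

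Suppose not. Define $y$ by $y(0)=Y(0)$, with $\dot y_i=\dot Y_i$ when $|F_i(Y)|\le\theta R$ and $\dot y_i=0$ otherwise. The discarded motion has speed at most $\theta R/T$, so $|y-Y|\le\theta R$ on $[0,T]$.

By (A.1), $|Jy-F(Y)|\le\ell\theta R$. Thus $y_i$ is constant on any interval where $|(Jy)_i|>(\ell+1)\theta R$. Lemma 3 now gives

$$R/2\le|Y(T)-Y(0)|\le\big(C_J(\ell+1)+1\big)\theta R<R/2,$$

a contradiction.

*Step 3: that coordinate stays bounded on one side.* Take $i$ and $t$ from (A.4), and let $\sigma$ be the sign of $F_i(Y(t))$. Since $|F_i(Y(t))|\le\ell R$, monotonicity gives $\sigma\phi_i(\sigma s)\ge\theta R/T$ for all $s\ge\ell R$. For $t'\ge T$, therefore,

$$\big(\sigma F_i(Y(t'))-\ell R\big)\frac{\theta R}{T}\le\Phi_i(F_i(Y(t')))\le V(T)\le\frac{AR^2}{T}.$$

The factor $1/T$ cancels. Put $K=(\ell+A/\theta)/\theta\ge2$. We obtain

$$\sigma F_i(Y(t'))\le\theta KR\quad\text{for all }t'\ge0, \tag{A.5}$$

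since for $t'\le T$ this follows from (A.1).

*Step 4: counting.* Let $C_0=K^{2m+1}$ and assume $|Y(0)|<R_0/C_0$. Suppose that $|Y|$ reaches $C_0|Y(0)|$. Each radius $R_s=K^s|Y(0)|$, for $s=1,\dots,2m+1$, then supplies a pair $(i,\sigma)$.

Two radii $R_s<R_{s'}$ supply the same pair. By (A.5), $\sigma F_i\le\theta R_{s+1}\le\theta R_{s'}$ at all times. This contradicts (A.4) for $R_{s'}$. Hence $|Y|<C_0|Y(0)|$, and the solution exists for all $t\ge0$.

*Step 5: convergence.* By (A.3), $V(t)\le AC_0^2|Y(0)|^2/t$. Thus $F(Y)\to0$, and $Y\to0$ by (A.1). By (A.2), for any $t_0>0$,

$$\operatorname{meas}\{t:|\dot Y|\ge v\}\le t_0+\frac{AC_0^2|Y(0)|^2}{\mu v^2t_0}.$$

Take $t_0=|Y(0)|/v$ and $C=\max\{C_0,\,1+AC_0^2/\mu\}$. ∎

### Proof of Theorem 1

Write $X=(z,x)$ with $z=(\eta,\omega^G,p^c)$, using a basis of $\operatorname{Im}D^T$ for $\eta$. Let $F$ be the closed-loop vector field when every $\phi_{jk}$ is the identity. The actual system is

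$$\dot z=F_z(X),\qquad \dot x_{jk}=\phi_{jk}(F_{jk}(X)).$$

Put $J=F'(X^*)$ and $\hat B=\operatorname{diag}(B_{ij}f'(\eta_{ij}^*))>0$.

*Step 1: a dissipation identity.* In Steps 1 and 2, symbols denote the variables of the linear system $\dot X=JX$. Define $Q_0>0$ by

$$X^TQ_0X=\eta^T\hat B\eta+\sum_{j\in G}\Big(M_j\omega_j^2+\gamma_j(p_j^c)^2+\sum_k\frac{1-\beta_{jk}}{b_j}x_{jk}^2\Big).$$

Fix a generator and drop its index. Put $d_k=y_{k-1}-y_k=(1-\beta_k)e_k$ and $d=\sum_kd_k=u-p^M$. By (2),

$$y_{k-1}^2-y_k^2=2(1-\beta_k)x_ke_k+d_k^2/\nu_k .$$

Also $\sum_kd_k^2/\nu_k=d^2/\nu+S$, where $S=\sum_k(d_k-\nu_kd/\nu)^2/\nu_k$. Summing over the stages gives

$$\sum_k(1-\beta_k)x_ke_k=ud-\kappa d^2-S/2 .$$

In $X^TQ_0JX$, the line terms cancel, leaving $-\Lambda_j\omega_j^2$ at each load bus. Apart from the communication term, a generator contributes

$$-\Lambda\omega^2+\omega(u-d)-p^c(gd+a\omega)+\frac{ud-\kappa d^2-S/2}{b}.$$

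Substitute $ap^c=u+r\omega$ and $g=a/b$. All terms containing $u$ cancel, and the contribution becomes

$$-(\Lambda+r)\omega^2-\Big(1+\frac rb\Big)\omega d-\frac\kappa bd^2-\frac S{2b}.$$

Completing the square yields

$$\begin{aligned}X^TQ_0JX={}&-(p^c)^T\mathcal Lp^c-\sum_{j\in L}\Lambda_j\omega_j^2\\&-\sum_{j\in G}\Big[(\Lambda_j-\Lambda_j^\star)\omega_j^2+\frac{\kappa_j}{b_j}\Big(d_j+\frac{b_j+r_j}{2\kappa_j}\omega_j\Big)^2+\frac{S_j}{2b_j}\Big].\end{aligned} \tag{A.6}$$

By (7), this is nonpositive.

*Step 2: strictness.* On the zero set of (A.6), we have $\omega=0$, all $e_{jk}=0$, and $p^c=\sigma\mathbf 1$ for some scalar $\sigma$. Hence $x_{jk}=p_j^M=a_j\sigma$.

Put $\pi_j=a_jp_j^c-(D\hat B\eta)_j$ for $j\in G$. Define a symmetric matrix $Q_1$, involving only $z$, by $X^TQ_1X=-2\sum_{j\in G}\omega_j\pi_j$. On the zero set, $M_j\dot\omega_j=\pi_j$, so

$$X^TQ_1JX=-\sum_{j\in G}\pi_j^2/M_j .$$

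Suppose this also vanishes. Then $(D\hat B\eta)_j=a_j\sigma$ on $G$, and $(D\hat B\eta)_j=0$ on $L$ by (1c). Summing over all buses gives $\sigma=0$. Since $\eta\in\operatorname{Im}D^T$ and $D\hat B\eta=0$, we get $\eta^T\hat B\eta=0$, and so $X=0$.

By compactness of the unit sphere, for small $\epsilon_1>0$ the matrix $Q=Q_0+\epsilon_1Q_1$ satisfies $Q>0$ and $QJ+J^TQ<0$. It has the form $\operatorname{diag}(Q_z,W)$ with $W$ diagonal, and it does not depend on the rate functions.

*Step 3: parts 1 and 2.* Put $Y=Q^{1/2}(X-X^*)$ and $\hat F(Y)=Q^{1/2}F(X)$. Then $\dot Y_i=\hat\phi_i(\hat F_i(Y))$. Here $\hat\phi_i$ is the identity for a $z$-coordinate. For a stage with weight $w$ in $W$, it is the rate function $\sqrt w\,\phi_{jk}(\cdot/\sqrt w)$.

The matrix $\hat F'(0)=Q^{1/2}JQ^{-1/2}$ has negative definite symmetric part. By continuity of $\hat F'$, Lemma 2 applies on a ball that does not depend on the rate functions. For linear flows, $\hat F$ is linear and $R_0=\infty$. This proves parts 1 and 2, with constants that we call $\delta_1$ and $C_1\geq1$.

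*Step 4: part 3.* By (A.1), $|F(X)|\ge\lambda|X-X^*|$ along the solution, for a fixed $\lambda>0$. Hence

$$|\dot X|\ge\min\{\lambda|X-X^*|/(1+\tau),\ \rho\}.$$

Suppose $|X(t_0)-X^*|\le\Delta'\le\Delta$. Part 2, applied from $t_0$, shows that the distance falls to $\Delta'/(2C_1)$ within time

$$C_1\Delta'/\rho+2C_1^2(1+\tau)/\lambda .$$

By part 1, it stays at most $\Delta'/2$ afterwards. Apply this with $\Delta'=2^{-s}\Delta$ for $0\le s<\lceil\log_2(\Delta/\epsilon)\rceil$, and sum the times.

*Step 5: load steps.* Since $J$ is invertible, the implicit function theorem gives a new equilibrium within $O(\Delta)$ of $X^*$ for small $\Delta$. For linear flows this holds for all $\Delta$.

The Jacobian $F'$ does not depend on $p^L$. Lemma 2 therefore applies around the new equilibrium with the same matrices and half the radius. Steps 3 and 4 give the claims after a change of constants. ∎

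### Proof of Theorem 2

Put $\vartheta_j=(b_j+r_j)/(2\kappa_j)$. Give bus 2 a single lag and the gains

$$g_2=\gamma_2=1,\qquad a_2=4g_1\vartheta_1,\qquad r_2=a_2/2.$$

Then $\vartheta_2=3a_2/4$, so $g_1\vartheta_1+g_2\vartheta_2=a_2$. Also $\Lambda_2^\star=a_2/16$. Choose $\Lambda_2>\Lambda_2^\star$ close enough to $\Lambda_2^\star$ that

$$\Lambda_0:=\sum_{j=1}^2(\Lambda_j-\Lambda_j^\star)<0.$$

In this proof, let $a=a_1+a_2$, $\gamma=\gamma_1+\gamma_2$ and $T_j=\gamma\vartheta_j/(a_1a_j)$. Choose the time constants by $(1-\beta_{jk})\tau_{jk}=T_j\nu_{jk}/\nu_j$.

The logarithm of a stage transfer function is $-(1-\beta)\tau s+(1-\beta^2)\tau^2s^2/2+O(s^3)$. The turbine transfer functions therefore satisfy

$$G_j(s)=1-T_js+\kappa_jT_j^2s^2+O(s^3).$$

With $\Gamma=\gamma+\sum_jg_ja_jT_j=\gamma a/a_1$, we have $aa_jT_j/\Gamma=\vartheta_j$.

Let $B$ be the line susceptance and $\alpha$ the link weight. Put $\Sigma=\operatorname{diag}(s/B,1/\alpha)$ and

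$$H_j(s)=\begin{pmatrix}M_js+\Lambda_j+r_jG_j&-a_jG_j\\ a_j-g_jr_j(1-G_j)&\gamma_js+g_ja_j(1-G_j)\end{pmatrix}.$$

For $\operatorname{Re}s>0$, amplitudes $\zeta_j=(\omega_j,p_j^c)^T$ define a solution of the linearization proportional to $e^{st}$ exactly when

$$\zeta_2=(I+\Sigma H_1)\zeta_1,\qquad H_1\zeta_1+H_2\zeta_2=0.$$

It thus suffices to find a zero of $\det(H_1+H_2+H_2\Sigma H_1)$ in the open right half-plane. As $B,\alpha\to\infty$, this analytic function converges there, locally uniformly, to $\det(H_1+H_2)$. By Hurwitz's theorem, it is enough to find such a zero of the limit, which is not identically zero.

Dividing $\det(H_1+H_2)$ by the lower right entry of $H_1+H_2$ gives $(M_1+M_2)s+Z(s)$, where

$$Z(s)=\sum_j(\Lambda_j+r_jG_j)+\frac{\big(\sum_ja_jG_j\big)\big(a-\sum_jg_jr_j(1-G_j)\big)}{\gamma s+\sum_jg_ja_j(1-G_j)}.$$

Expanding at $s=0$,

$$\begin{aligned}Z(s)&=\frac{a^2}{\Gamma s}+\sum_j\Big[\Lambda_j+r_j-\Big(1+\frac{r_j}{b_j}\Big)\vartheta_j+\frac{\kappa_j\vartheta_j^2}{b_j}\Big]+O(s)\\&=\frac{a^2}{\Gamma s}+\Lambda_0+O(s).\end{aligned}$$

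Put $\epsilon=(M_1+M_2)^{-1/2}$ and $s=\epsilon w$. The equation becomes $w^2+a^2/\Gamma+\epsilon\Lambda_0w+O(\epsilon^2)=0$. The implicit function theorem gives a root

$$w=ia/\sqrt\Gamma-\epsilon\Lambda_0/2+O(\epsilon^2).$$

Its real part is positive when $M_2$ is large. ∎

### Proof of Theorem 3

Write $x_j=x_{j1}$, $e_j=u_j-x_j$ and $\Phi_j=\Phi_{j1}$. Let $P=\sum_jx_j-\mathbf 1^Tp^L$, with the demand taken after the step. Then $P(0)=-\Delta$ and $e_j(0)=0$.

Let $\epsilon\in(0,1)$ be a small constant, fixed at the end. Put $h=\Delta/\rho$ and $T=\epsilon h^2$, and assume $h\ge\epsilon^{-2}$. Then

$$T\ge\epsilon^{-3},\qquad h\le\epsilon T,\qquad \Delta\le\epsilon\rho T,\qquad \rho^2T=\epsilon\Delta^2. \tag{A.7}$$

All implied constants below are independent of $\epsilon$, $\rho$ and $\Delta$. For sinusoidal flows, assume that $|\eta|<\bar\eta$ on $[0,T]$, since otherwise there is nothing to prove.

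*Step 1: the network follows the governors.* Let $v$ be the time derivative of the vector formed by $\eta$, $\omega^G$, $\chi$ and the later turbine states. Differentiating their equations gives

$$\dot v=A(\eta)v+B_0\dot x,\qquad |\dot x|=O(\rho),\qquad |v(0)|=O(\Delta),$$

with $B_0$ constant.

The matrix $A(\eta)$ is block triangular. Its diagonal blocks are the stable turbine stages, $A_c$, and the linearized swing equations with line weights $\hat B=\operatorname{diag}(B_{ij}f'(\eta_{ij}))>0$. The last block is also Hurwitz. Its energy decreases at rate $\sum_j\Lambda_j\omega_j^2$, and $\omega\equiv0$ forces the angle deviation in $\operatorname{Im}D^T$ to vanish.

Let $\Pi(\eta)$ solve $A^T\Pi+\Pi A=-I$. It is smooth and uniformly positive definite on $|\eta|\le\bar\eta$. Since $\dot\eta$ is part of $v$,

$$\frac d{dt}\,v^T\Pi v\le-v^Tv+O(|v|^3+\rho|v|).$$

The cubic term is absent for linear flows. For sinusoidal flows it is absorbed when $\Delta$ is below a fixed constant, because $\rho\le\Delta$. In both cases, for a fixed $\lambda>0$,

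$$|v|=O(\iota),\qquad \iota(t):=\rho+\Delta e^{-\lambda t}.$$

Consequently $D^T\omega=O(\iota)$. Also $x_j-p_j^M=\sum_{k\ge2}(1-\beta_{jk})\tau_{jk}\dot x_{jk}=O(\iota)$. Summing (1b) and (1c), and then differentiating $e_j$ using (6), gives

$$\omega_j=\frac P{\Lambda_\Sigma}+O(\iota),\qquad \frac{\dot e_j}{a_j}=-k_0P+O(\iota), \tag{A.8}$$

where $k_0=k_f^T\mathbf 1/\Lambda_\Sigma>0$. By (A.7), $\int_0^T\iota=O(\rho T)$.

*Step 2: an almost conserved quantity.* Let $U=k_0P^2/2+\sum_j\Phi_j(e_j)/a_j$. By (A.8),

$$\dot U=\sum_j\dot x_j\,(k_0P+\dot e_j/a_j)=O(\rho\iota).$$

Hence, on $[0,T]$,

$$U=k_0\Delta^2/2+O(\epsilon\Delta^2). \tag{A.9}$$

For small $\epsilon$ this implies $|P|\le2\Delta$.

Put $\psi(t)=-k_0\int_0^tP$. By (A.8), $e_j/a_j=\psi+O(\rho T)$. Since $T\ge1$, there is a constant $C_2$ such that, outside the band $|\psi|\le C_2\rho T$, every governor is at its limit in the direction of $\operatorname{sign}\psi$.

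Inside the band, $\Phi_j(e_j)=O(\rho|e_j|)=O(\rho^2T)=O(\epsilon\Delta^2)$. For small $\epsilon$, (A.9) then gives $|P|\ge\Delta/2$ there.

*Step 3: little time is spent in the band.* During a visit to the band, $P$ keeps its sign and $|\dot\psi|\ge k_0\Delta/2$. Each visit thus lasts $O(\rho T/\Delta)=O(T/h)$.

After leaving, $\psi$ can re-enter only through the same boundary. So $P$ has opposite signs in consecutive visits. Since $\dot P=O(\rho)$, consecutive visits are at least a constant times $h$ apart. There are therefore $O(T/h)$ visits, of total duration

$$O(T^2/h^2)=O(\epsilon T). \tag{A.10}$$

Between visits, $P$ is monotone with speed at least a constant times $\rho$. Since $|P|\le2\Delta$, each interval outside the band lasts $O(h)=O(\epsilon T)$. For small $\epsilon$, some $t\in[T/2,T]$ therefore lies in a visit.

At that time $|P|\ge\Delta/2$, and $\iota/\Delta\le\epsilon^2+e^{-\lambda/(2\epsilon^3)}$. For small $\epsilon$, (A.8) gives (8) at this time $t\ge\epsilon h^2/2$.

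*Step 4: accumulation of transfers.* Let $T_+$ and $T_-$ be the times spent above and below the band, and put $R_\Sigma^\pm=\sum_jR_j^\pm$. By (A.10), $T_++T_-=T+O(\epsilon T)$ and

$$x_j(T)-x_j(0)=\rho\,(R_j^+T_+-R_j^-T_-)+O(\epsilon\rho T).$$

The sum of the left sides is $P(T)-P(0)=O(\Delta)=O(\epsilon\rho T)$. Solving these two relations for $T_\pm$ gives $T_\pm=TR_\Sigma^\mp/(R_\Sigma^++R_\Sigma^-)+O(\epsilon T)$. Hence

$$x_j(T)-x_j(0)=\rho T\left(\frac{R_j^+R_\Sigma^--R_j^-R_\Sigma^+}{R_\Sigma^++R_\Sigma^-}+O(\epsilon)\right). \tag{A.11}$$

If the limits are unbalanced, the fraction is nonzero for some $j$. By (1b), (A.8) and Step 1, the net outflow $(Dp)_j$ changes by the amount in (A.11), up to $O(\Delta)=O(\epsilon\rho T)$.

Now fix $\epsilon$ small enough for all the steps above. Some line at bus $j$ changes its flow by at least a constant times $\rho T=\epsilon\Delta^2/\rho$. This completes (a).

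A sinusoidal flow cannot change by more than $2\max B_{ij}$. If $C\sqrt\rho\le\Delta\le c$, with $C$ large and $c$ small, then $h\geq\epsilon^{-2}$ and the change just obtained exceeds this bound. The assumption that $|\eta|<\bar\eta$ on $[0,T]$ must then fail, which completes (b). ∎
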